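\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,geometry,amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title{No Loss Function Yields a Universal Posterior:\\
Lower Bounds for Generalized Bayesian Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
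The $\tilde\rho$-posterior of \citet{KA} satisfies a Hellinger oracle inequality with one constant for all models, but it has to compare each parameter with all its competitors. We prove that no ordinary Gibbs posterior has this property, even if its loss is designed for the model, the prior and the sample size. The same holds for kernel discrepancies, and for every criterion that is a sum of terms involving $o(n/\log n)$ of the $n$ observations each. We also determine what additivity costs. In the natural ranges of $n$, the best constant has exact order $\log N$ on an alphabet of size $N$. On models with $M$ elements, for a loss that must serve every prior, it lies between $\log M/\log\log M$ and $\log M$, up to numerical factors. A smoothed log-likelihood attains both upper bounds, so in the worst case robust losses gain almost nothing over it.
\end{abstract}

\tableofcontents

\section{Introduction and Motivation}

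\subsection{Universal Estimation and the Oracle Inequality}

Let $\cS=(X_1,\dots,X_n)$ be an i.i.d.\ sample from an unknown distribution $P_\star$, and let $\pi$ be a prior on a finite model $\{P_\theta:\theta\in\Theta\}$. We say that a posterior $\hat\rho$ \emph{satisfies the oracle inequality with constant} $A\ge1$ if, for every $P_\star$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:oracle}
\E_{\theta\sim\hat\rho}\big[\cH^2(P_\star,P_\theta)\big]
\le A\min_{\theta\in\Theta}\left\{\cH^2(P_\star,P_\theta)+\frac{\log(1/\pi(\theta))+\log(2/\delta)}{n}\right\}.
\end{equation}
Here $\cH$ is the Hellinger distance. A construction is \emph{universal} if one value of $A$ serves all models, priors and sample sizes. A universal posterior tolerates a fraction of outliers that does not shrink as the model grows.

Likelihood methods are not universal \citep{Birge}. This failure motivated $\rho$-estimators \citep{BBS} and $\rho$-posteriors \citep{BB}. Theorem~2 of \citet{KA} gives \eqref{eq:oracle} with $A=384$ for their $\tilde\rho$-posterior,
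\begin{equation}\label{eq:rho}
\hat\rho(\theta)\propto
\frac{\pi(\theta)}{\sum_{\theta'}\pi(\theta')\exp\big\{\frac18\sum_{i=1}^n\psi\big(p_{\theta'}(X_i)/p_\theta(X_i)\big)\big\}},
\qquad \psi(x)=\frac{\sqrt x-1}{\sqrt x+1}.
\end{equation}
Because of the sum over competitors $\theta'$, this posterior does not factorize over the observations, and its variational approximation is a saddle-point problem.

\subsection{Generalized Posteriors and Their Order}

Most of the robust Bayesian literature uses the simpler form
\[
\hat\rho(\theta)\propto\pi(\theta)\exp\Big\{-\sum_{i=1}^n\ell(\theta,X_i)\Big\},
\]
which \citet{BHW} derive from a coherence requirement. Robustness is then sought in the choice of $\ell$. Examples include density power divergences and other scoring rules \citep{GB,JSH}, and likelihoods with a learned temperature \citep{GvO}. Posteriors based on the maximum mean discrepancy \citep{CA} or on kernel Stein discrepancies \citep{MKBO} sum over pairs of observations. In general, we say that a criterion has \emph{order} $k$ if it is a sum of terms that each involve at most $k$ observations.

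\citet{KA} close by asking whether a different contrast can combine robustness and fast concentration with a good optimization landscape. The most useful answer would be a loss $\ell$ for which \eqref{eq:oracle} holds, since the competitor would then disappear. We show that there is no such loss.

\subsection{Known Limitations of Loss-Based Inference}

The lower bounds that we know of restrict the loss. A differentiable estimator of $d$ parameters has standardized gross-error sensitivity at least $\sqrt d$ \citep{HRRS}, which is a statement about infinitesimal contamination. Monotone affine-equivariant M-estimators of scatter in dimension $p$ have breakdown point at most of order $1/p$ \citep{Maronna}. The geometric median has a bias that grows with the dimension \citep{LRV}.

The closest work is that of \citet{RBHKF}. They bound the Hellinger approximation factor of the logarithmic loss from above and below. They also prove that token-by-token objectives for sequence models lose a factor proportional to the sequence length. These results leave open the existence of a good loss on whole observations, possibly nonconvex and built for the model at hand. The minimum-distance estimators of \citet{CL}, like $\rho$-estimators, obtain their Hellinger guarantees from a supremum over tests.

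\subsection*{Our Contributions}

Our lower bounds place no condition on the loss.

Theorem~\ref{thm:order} gives a model with at most $M$ well-separated elements on which \emph{every} criterion of order $k$ is defeated by a contamination of order $\sqrt{k\log n/\log M}$. Consequently, a universal posterior must have order at least a constant times $n/\log n$ (Corollary~\ref{cor:order}). This is optimal up to the logarithm.

For additive losses we find the size of the constant. Theorem~\ref{thm:additive} and Proposition~\ref{prop:upper} show that it has exact order $\log N$ on an alphabet of size $N$. Theorem~\ref{thm:histogram} shows that a loss chosen before the prior has constant at least of order $\log M/\log\log M$, already on one-dimensional histograms with a bounded number of pieces. This is optimal up to the factor $\log\log M$.

All the lower bounds come from one object, which we call a \emph{decoy}. Proposition~\ref{prop:dual} shows that, at the population level, decoys are the only obstruction.

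\subsection*{Organization}

Section~\ref{sec:main} states the results and explains the mechanism. Section~\ref{sec:conclusion} lists what remains open. Appendix~\ref{sec:proofs} contains the constructions and the proofs.

\subsection*{Setup and Notation}

Sample spaces $\cX$ are finite, which only strengthens a lower bound. Densities are taken with respect to counting measure. A model is a finite set of distinct distributions, and we identify $\theta$ with $P_\theta$. We write
\[
\cH^2(P,Q)=1-\sum_x\sqrt{p(x)q(x)},
\]
and call the sum the \emph{affinity}. An \emph{$\varepsilon$-contamination} of $P$ is a distribution $(1-\varepsilon)P+\varepsilon R$ with $R$ arbitrary. Its squared Hellinger distance to $P$ is at most $\varepsilon$. The letters $c$ and $C$ denote positive numerical constants.

\begin{dfn}[Order of a criterion]
A criterion $\cL:\Theta\times\cX^n\to\mathbb R$ has \emph{order} $k$ if
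\[
\cL(\theta,x)=\sum_{I\subset[n],\ |I|\le k}\ell_I(\theta,x_I)
\]
for some functions $\ell_I$. It is \emph{additive} if $\cL(\theta,x)=\sum_i\ell(\theta,x_i)$. Its \emph{Gibbs posterior} is proportional to $\pi(\theta)e^{-\cL(\theta,\cS)}$.
\end{dfn}

Temperatures and penalties are absorbed into $\cL$. All U-statistics and V-statistics of degree $k$ have order $k$, and their kernels may depend on $\theta$.

\section{Main Results}\label{sec:main}

In the first theorem the model is fixed before the criterion, so the criterion may be tailored to it.

\begin{thm}[Lower bound for every order]\label{thm:order}
Let $n\ge2$, $1\le k\le n$ and $K\ge2$ be integers, and set $D=1000\,kK^2\log n$. There is a model with
\[
\log|\Theta|\le D\qquad\text{and}\qquad \cH^2(P_\theta,P_{\theta'})>\tfrac13\quad\text{for all }\theta\ne\theta',
\]
that has the following property. For every criterion $\cL$ of order $k$, there are distinct $\theta,\theta'\in\Theta$ and a $\frac1{2K}$-contamination $P_\star$ of $P_\theta$ such that, for $\cS\sim P_\star^{\otimes n}$:
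\begin{enumerate}
\item[\emph{(i)}] With probability at least $e^{-D}$, we have $\cL(\theta',\cS)\le\cL(\theta,\cS)$.
\item[\emph{(ii)}] With probability at least $1-e^{-D}$, this inequality can be made to hold by changing at most $\sqrt{2nD}$ observations.
\end{enumerate}
\end{thm}

For $K\ge C$ and $n\ge CD$, inequality \eqref{eq:oracle} shows that the $\tilde\rho$-posterior with the uniform prior makes this error with probability at most $2e^{-cn}$. Part (i) therefore separates the two constructions under i.i.d.\ contamination when $n$ is large compared with $D$.

Part (ii) concerns an adversary who sees the sample. If $n\ge 8K^2D$, the changes affect a further fraction of at most $1/(2K)$ of the observations, and the criterion fails with probability close to one.

Let $A_k(n,M)$ be the infimum of all $A\ge1$ with the following property: every model with at most $M$ elements admits a criterion of order $k$ whose Gibbs posterior, for the uniform prior, satisfies \eqref{eq:oracle}.

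\begin{cor}[Universality requires nearly full order]\label{cor:order}
Let $n\ge2$ and $1\le k\le n$. If $n\ge(\log M)^{3/2}$, then
\[
A_k(n,M)\ge c\,\sqrt{\frac{\log M}{k\log n}}.
\]
Moreover,
\[
c\left(\frac{n}{k\log n}\right)^{1/3}\le\ \sup_M A_k(n,M)\ \le\ 384\,\frac nk .
\]
\end{cor}

\begin{proof}
Use Theorem~\ref{thm:order} with $K\ge6$. Every element other than $P_\theta$ is at Hellinger distance at least $\sqrt{1/3}-\sqrt{1/12}=\sqrt{1/12}$ from $P_\star$. On the event in (i), the posterior mass of $\theta$ is at most $1/2$, so the left side of \eqref{eq:oracle} is at least $1/24$. Taking $\delta=e^{-D}/2$ gives
\[
\frac1{24}\le A\left(\frac1{2K}+\frac{3D}{n}\right).
\]
For the two lower bounds, let $K$ be the integer part of $\sqrt{\log M/(1000\,k\log n)}$ and of $(n/(k\log n))^{1/3}$, respectively. In both cases $D/n\le1000/K$. If $K<6$, the claims follow from $A\ge1$. For the upper bound, apply \eqref{eq:rho} to the first $k$ observations.
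\end{proof}

\begin{rem}[Scope]
Theorem~\ref{thm:order} concerns only the ranking of two parameters. It therefore covers minimum-contrast estimators, data-driven temperatures and increasing transformations of $\cL$. It also covers terms equal to $+\infty$, because replacing them by a large enough constant preserves every strict inequality $\cL(\theta,x)<\cL(\theta',x)$.
\end{rem}

\begin{rem}[Why separation matters]\label{rem:separation}
Suppose that each element of a model has many near-duplicates. Give every possible empirical distribution $p$ its own parameter, close to the $\rho$-estimator computed from $p$, and assign to that parameter the loss $\sum_y p(y)^2-2p(x)$. Give unused parameters a large constant loss. The minimizer then imitates the $\rho$-estimator. A lower bound for tailored losses has to exclude such encodings, and separation does so.
\end{rem}

\subsection{Application to Additive Losses}

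For additive criteria the hard model can be chosen independently of $n$, and failure has constant probability under i.i.d.\ contamination.

\begin{thm}[Additive losses]\label{thm:additive}
For every integer $K\ge2$ there is a model with $\log|\Theta|\le400K^2$, $\log|\cX|\le100K$ and pairwise squared Hellinger distances above $1/3$, that has the following property. For every $n\ge2$ and every loss $\ell$, there are distinct $\theta,\theta'$ and a $(\frac1{2K}+\frac1n)$-contamination $P_\star$ of $P_\theta$ under which
\begin{equation}\label{eq:fail}
\Prob\Big(\sum_{i=1}^n\ell(\theta',X_i)\le\sum_{i=1}^n\ell(\theta,X_i)\Big)\ge\frac1{13}.
\end{equation}
\end{thm}

In generalized Bayesian inference, a loss is normally chosen once and then combined with any prior. For such losses the obstruction appears on a much smaller and more familiar model.

\begin{thm}[Histograms]\label{thm:histogram}
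For every integer $K\ge2$ there is a model with $\log|\Theta|\le100K\log K$, whose elements are mixtures of at most seven uniform distributions on intervals of integers, that has the following property. For every $n\ge2$ and every loss $\ell$, there are $\theta,\theta'$ and $P_\star$ such that
\[
\cH^2(P_\theta,P_{\theta'})\ge\frac14,\qquad \cH^2(P_\star,P_\theta)\le\frac1{2K}+\frac1n,
\]
and \eqref{eq:fail} holds under $P_\star$.
\end{thm}

The matching upper bound uses a smoothed and tempered likelihood. Bounds of this kind are known; see \citet{YB} and \citet{RBHKF}. We prove the version that we need.

\begin{prop}[Smoothed likelihood]\label{prop:upper}
Let $n\ge2$, and let $\nu$ be a density such that $p_\theta\le B\nu$ for all $\theta$. Set $\Lambda=\log(1+nB)$ and
\[
\ell(\theta,x)=-\frac1{2\Lambda}\log\Big(p_\theta(x)+\frac{\nu(x)}n\Big),
\]
with $\ell(\theta,x)=0$ if $\nu(x)=0$. For every prior, the Gibbs posterior satisfies \eqref{eq:oracle} with $A=126\Lambda$.
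\end{prop}

\begin{cor}[The cost of additivity]\label{cor:additive}
Let $N$ and $M$ be larger than a numerical constant.
\begin{enumerate}
\item[\emph{(i)}] Suppose that $(\log N)^3\le n\le N$. In the worst case over models on $N$ points with the uniform prior, the best constant $A$ attainable by an additive loss lies between $c\log N$ and $C\log N$.
\item[\emph{(ii)}] Suppose that $\log M\le n\le M$. In the worst case over models with at most $M$ elements, the best constant $A$ that one additive loss attains for all priors lies between $c\log M/\log\log M$ and $C\log M$.
\end{enumerate}
\end{cor}

\begin{proof}
For the upper bounds, use Proposition~\ref{prop:upper}. In (i) take $\nu$ uniform and $B=N$. In (ii) take $\nu$ to be the average of the model and $B=M$.

For the lower bounds take $\delta=1/14$. In (i), use Theorem~\ref{thm:additive} with $K=\lfloor\log N/100\rfloor$. As in Corollary~\ref{cor:order}, we get $1/24\le A(1/(2K)+CK^2/n)$, and $n\ge K^3$.

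In (ii), use Theorem~\ref{thm:histogram} with $K=\lfloor\log M/(100\log\log M)\rfloor$ and the uniform prior on $\{\theta,\theta'\}$. Since $\cH(P_\star,P_{\theta'})\ge1/4$, we get $1/32\le A(1/(2K)+C/n)$, and $n\ge K$.
\end{proof}

\subsection{Decoys}

\begin{dfn}[Decoy]
A \emph{decoy of order $k$} is a finitely supported random triple $(\theta,\theta',Q)$ with the following property. If $X_1,\dots,X_k$ are i.i.d.\ from $Q$ given the triple, then
\[
(\theta,X_1,\dots,X_k)\quad\text{and}\quad(\theta',X_1,\dots,X_k)\quad\text{have the same law.}
\]
\end{dfn}

A decoy is harmful when $Q$ is always close to $P_\theta$ and far from $P_{\theta'}$. A robust test then prefers $\theta$ in every realization. Yet no loss prefers $\theta$ on average, since the two expected losses are equal.

\begin{prop}[Duality]\label{prop:dual}
Let $\mathcal E$ be a nonempty closed set of triples $(\theta,\theta',Q)$. Exactly one of the following holds.
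\begin{enumerate}
\item[\emph{(i)}] Some $\ell:\Theta\times\cX^k\to\mathbb R$ satisfies $\E_{Q^{\otimes k}}[\ell(\theta',\cdot)-\ell(\theta,\cdot)]>0$ for all $(\theta,\theta',Q)\in\mathcal E$.
\item[\emph{(ii)}] Some decoy of order $k$ is supported on $\mathcal E$.
\end{enumerate}
\end{prop}

\begin{proof}
The vectors $(\delta_{\theta'}-\delta_\theta)\otimes Q^{\otimes k}$, for $(\theta,\theta',Q)\in\mathcal E$, form a compact subset of $\mathbb R^{\Theta\times\cX^k}$. Statement (ii) says that $0$ belongs to their convex hull. Statement (i) says that a linear functional strictly separates this compact hull from $0$.
\end{proof}

This alternative is a relative of the cyclic monotonicity criterion of \citet{Rochet}. The difficulty lies in constructing harmful decoys. For $k=1$ it suffices that $\theta$ and $\theta'$ have the same law and that
\begin{equation}\label{eq:twosided}
\E[Q\mid\theta]=P_\theta,\qquad\E[Q\mid\theta']=P_{\theta'}.
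\end{equation}

Our constructions split the sample space into two halves. In one half, each step moves a little diffuse mass to a random location. This is a martingale with small steps, and it carries $P_\theta$ to $Q$. In the other half, each step blurs all the mass that was concentrated earlier. This is a reverse martingale with large steps, and it carries $Q$ to $P_{\theta'}$. Once the first half is fully concentrated, the halves exchange roles. The process is therefore periodic, and choosing a uniform time gives $\theta$ and $\theta'$ the same law.

Theorem~\ref{thm:order} needs two more ingredients. The locations are values of random polynomials, so that any $k$ of them are independent, a device due to \citet{Joffe}. In addition, the \emph{directions} of blurring record the locations. Two states that differ in one small piece then differ on half of the sample space, which gives the separation required by Remark~\ref{rem:separation}.

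\section{Conclusion}\label{sec:conclusion}

No choice of loss, kernel or temperature gives a generalized posterior of bounded order the guarantee of the $\tilde\rho$-posterior. A universal criterion must contain interactions among at least $c\,n/\log n$ observations. For additive criteria, the worst-case constant is essentially that of a smoothed likelihood. These are worst-case statements, and they do not exclude good losses on particular models.

Three gaps remain. First, for additive losses tailored to both the model and the prior, our bounds place the constant between $\sqrt{\log M}$ and $\log M$. Second, for $k\ge2$ our model depends on $n$, and failure with high probability uses an adversary who sees the sample. We do not prove a population version for these orders. Third, we do not know whether the logarithm in $n/\log n$ can be removed.

\appendix
\section{Proofs}\label{sec:proofs}

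Section~\ref{sec:prelim} turns inequalities between expectations into failure probabilities. Section~\ref{sec:model} builds the model used in Theorems~\ref{thm:order} and~\ref{thm:additive}.

\subsection{Technical Preliminaries}\label{sec:prelim}

The first lemma is an elementary form of anticoncentration for low-degree functions. Sharper versions are in \citet[Chapter~10]{OD}.

\begin{lem}\label{lem:anti}
Let $X_1,\dots,X_n$ be independent and finitely supported, with every atom of probability at least $\alpha$. Let $Y$ be a sum of functions that each depend on at most $k$ of them. If $\E Y\le0$, then
\[
\Prob(Y\le0)\ge\tfrac12\big(\alpha/(3n)\big)^k.
\]
\end{lem}

\begin{proof}
The Hoeffding decomposition is $Y=\sum_{|I|\le k}Y_I$, where $Y_I=\sum_{J\subset I}(-1)^{|I\setminus J|}\E[Y\mid X_J]$. Since $Y_I$ depends only on $X_I$,
\[
\|Y_I\|_\infty\le\alpha^{-|I|}\,\E|Y_I|\le(2/\alpha)^{|I|}\,\E|Y|.
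\]
Summing gives $\|Y\|_\infty\le(1+2n/\alpha)^k\E|Y|\le(3n/\alpha)^k\E|Y|$. Also, $\E Y\le0$ implies $\E|Y|\le2\|Y\|_\infty\Prob(Y<0)$. The two bounds give the claim, unless $Y=0$ almost surely, in which case it is trivial.
\end{proof}

\begin{lem}\label{lem:feige}
Let $g:\cX\to\mathbb R$ satisfy $\E_Qg\le0$, and let $x_0$ minimize $g$. If $X_1,\dots,X_n$ are i.i.d.\ from $(1-\frac1n)Q+\frac1n\delta_{x_0}$, then $\Prob(\sum_ig(X_i)\le0)\ge1/13$.
\end{lem}

\begin{proof}
If $g(x_0)=0$, then $g(X_i)=0$ almost surely. Otherwise $g(x_0)<0$, and the variables $Z_i=1+g(X_i)/|g(x_0)|$ are nonnegative with mean at most $1-1/n$. Theorem~1 of \citet{Feige} states that independent nonnegative variables with means at most one satisfy
\[
\Prob\Big(\sum_iZ_i<\sum_i\E Z_i+1\Big)\ge\frac1{13}.
\]
On this event $\sum_iZ_i<n$, that is, $\sum_ig(X_i)<0$.
\end{proof}

\subsection{Construction of the Separated Model}\label{sec:model}

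Fix $k\ge1$, $K\ge2$ and a finite field $\F$ with $q\ge256k$ elements. The sample space is
\[
\cX=\{0,1\}\times[K]\times\F\times\F^{16K}.
\]
In a point $(b,s,r,w)$, we call $b$ the \emph{half}, $(b,s)$ the \emph{group}, $r$ the \emph{design point} and $w$ the \emph{response}.

\paragraph{Keys and subspaces.}
Let $\cV$ be the space of polynomial maps $\F\to\F^{16K}$ of degree less than $2k$. Its elements are called \emph{keys}, and $|\cV|=q^{32kK}$. Counting coefficients, we can fix a bijection $f\mapsto(a_1(f),\dots,a_4(f))$ from $\cV$ onto the quadruples of polynomial maps $\F\to\F^{8K}$ of degree less than $k$.

Let $e_1,\dots,e_{8K}$ be the standard basis of $\F^{8K}$. For a list $h=(h_1,\dots,h_j)$ of $j\le2K$ keys, define
\[
v_{4(i-1)+l}(r)=\big(e_{4(i-1)+l},\ a_l(h_i)(r)\big)\in\F^{16K},\qquad i\in[j],\ l\in[4],
\]
and
\[
U_h(r)=\operatorname{span}\{v_1(r),\dots,v_{4j}(r)\},\qquad
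W_h=\Big\{\sum_{i=1}^{4j}c_iv_i:\ c_i\in\F[r],\ \deg c_i<k\Big\}.
\]
The subspace $U_h(r)$ has dimension $4j$, and it grows when keys are appended to $h$. The set $W_h$ is a subspace of $\cV$.

\begin{lem}\label{lem:algebra}
\begin{enumerate}
\item[\emph{(a)}] If $h\ne\tilde h$, then $U_h(r)=U_{\tilde h}(r)$ for at most $k$ values of $r$.
\item[\emph{(b)}] For $f\in\cV$, the relation $f(r)\in U_h(r)$ holds either for all $r$ or for at most $3k$ values of $r$.
\item[\emph{(c)}] Let $r_1,\dots,r_m$ be distinct, with $m\le k$. If $\xi$ is uniform on $W_h$, then the $\xi(r_i)$ are independent and uniform on the $U_h(r_i)$. If $\xi$ is uniform on $\cV$, they are independent and uniform on $\F^{16K}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Lists of different lengths give different dimensions. For lists of equal length, note that $v_i(r)$ is the only vector of $U_h(r)$ whose first $8K$ coordinates equal $e_i$. Equality of the subspaces thus forces $a_l(h_i)(r)=a_l(\tilde h_i)(r)$ for all $i$ and $l$. At least one of these is a nontrivial polynomial equation of degree less than $k$.

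(b) Let $f^{(i)}$ be the $i$-th coordinate of $f$. The relation holds exactly at the zeros of $f-\sum_{i\le4j}f^{(i)}v_i$, which has degree less than $3k$.

(c) By interpolation, a uniform polynomial of degree less than $k$, or less than $2k$, takes independent uniform values at $m$ distinct points. Apply this to each $c_i$, or to each coordinate of $\xi$.
\end{proof}

\paragraph{States.}
Draw $(b,t)$ uniformly from $\{0,1\}\times\{0,\dots,K\}$. Independently, draw $f_1,\dots,f_K,g_1,\dots,g_K$ i.i.d.\ and uniform on $\cV$. Set
\[
h^t=(f_1-f_1,\,f_2-f_1,\dots,f_K-f_1,\ g_1,\dots,g_t),\qquad
\sigma=\big(b,\,t,\,h^t,\,f_1+W_{h^t}\big).
\]
We call $\sigma$ the \emph{state}. The key $f_1$ is independent of $h^K$, and the state retains it only modulo $W_{h^t}$.

The state assigns an affine subspace of $\F^{16K}$, its \emph{fibre}, to each group and each design point $r$:
\[
\begin{array}{ll}
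f_s(r)+U_{h^t}(r)&\text{in group }(b,s),\\[2pt]
\{g_s(r)\}&\text{in group }(1-b,s)\text{ with }s\le t,\\[2pt]
\F^{16K}&\text{in group }(1-b,s)\text{ with }s>t.
\end{array}
\]
The first line depends only on $\sigma$, because $f_s-f_1$ is an entry of $h^t$ and the elements of $W_{h^t}$ take values in $U_{h^t}(r)$.

Let $\bar P_\sigma$ be the distribution under which the group and the design point are independent and uniform, and the response is uniform on the fibre. If $t<K$, let $P_\sigma$ be $\bar P_\sigma$ conditioned on the group being different from $(1-b,t+1)$. If $t=K$, let $P_\sigma=\bar P_\sigma$. The model $\Theta$ is the set of distinct distributions $P_\sigma$.

\begin{lem}[Separation]\label{lem:sep}
States with different values of $(b,t)$ give different distributions. Any two distinct elements of $\Theta$ have squared Hellinger distance above $1/3$.
\end{lem}

\begin{proof}
Let $\sigma=(b,t,h,f+W_h)$ and $\tilde\sigma=(\tilde b,\tilde t,\tilde h,\tilde f+W_{\tilde h})$. Suppose that $(b,t)\ne(\tilde b,\tilde t)$ or $P_\sigma\ne P_{\tilde\sigma}$. We claim that, in every group of half $b$, the two fibres coincide for at most $3k$ values of $r$.

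If $b\ne\tilde b$, the fibres of $\sigma$ in this half have dimension between $4K$ and $8K$, while those of $\tilde\sigma$ have dimension $0$ or $16K$. If $b=\tilde b$ and $h\ne\tilde h$, apply Lemma~\ref{lem:algebra}(a). In the remaining case $t=\tilde t$, and the two distributions agree on half $1-b$. In half $b$ the fibres coincide exactly when $(f-\tilde f)(r)\in U_h(r)$. This fails for some $r$ because $P_\sigma\ne P_{\tilde\sigma}$, so Lemma~\ref{lem:algebra}(b) proves the claim.

Uniform distributions on distinct affine subspaces $V$ and $V'$ have affinity $|V\cap V'|/\sqrt{|V||V'|}\le q^{-1/2}$. Each half has mass at most $K/(2K-1)\le2/3$ under every element of $\Theta$, and half $1-b$ has mass at most $1/2$ under $P_\sigma$. By the Cauchy--Schwarz inequality on each half, the affinity of $P_\sigma$ and $P_{\tilde\sigma}$ is at most
\[
\sqrt{\frac12\cdot\frac23}+\frac23\Big(\frac1{\sqrt q}+\frac{3k}q\Big)<0.58+0.05<\frac23.\qedhere
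\]
\end{proof}

\paragraph{The random triple.}
We define a successor state $\sigma'$ and a distribution $Q$.
\begin{itemize}
\item If $t<K$, let $\sigma'=(b,t+1,h^{t+1},f_1+W_{h^{t+1}})$. Obtain $Q$ from $\bar P_\sigma$ by replacing the fibres of group $(1-b,t+1)$ with $\{g_{t+1}(r)\}$.
\item If $t=K$, let $h'=(g_s-g_1)_{s\in[K]}$ and $\sigma'=(1-b,0,h',g_1+W_{h'})$. Let $Q=\bar P_\sigma$.
\end{itemize}
The passage from $\sigma$ to $\sigma'$ permutes the values of $(b,t)$ cyclically, and $(g_s)$ has the same law as $(f_s)$. Hence $\sigma$ and $\sigma'$ have the same law. In every realization, $Q$ is a $\frac1{2K}$-contamination of $P_\sigma$, and $P_\sigma\ne P_{\sigma'}$ by Lemma~\ref{lem:sep}. The number of possible triples $(\sigma,\sigma',Q)$, and hence $|\Theta|$, is at most
\begin{equation}\label{eq:count}
2(K+1)\,|\cV|^{2K}\le q^{65kK^2}.
\end{equation}

\begin{lem}[Decoy identity]\label{lem:decoy}
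Fix the groups and design points of $m\le k$ observations, with the design points distinct. Given the triple, draw their responses $w_1,\dots,w_m$ independently from the corresponding conditional laws of $Q$. Then $(\sigma,w_1,\dots,w_m)$ and $(\sigma',w_1,\dots,w_m)$ have the same law.
\end{lem}

\begin{proof}
The two states have the same law. It is therefore enough to show that, given either state, the responses are independent and uniform on the fibres of that state.

\emph{Given $\sigma$.} For $t=K$ there is nothing to prove. For $t<K$, the distribution $Q$ differs from $\bar P_\sigma$ only in group $(1-b,t+1)$, where the responses are values of $g_{t+1}$. This key is uniform on $\cV$ given $\sigma$, so Lemma~\ref{lem:algebra}(c) applies.

\emph{Given $\sigma'$, when $t<K$.} On half $1-b$, the distribution $Q$ already has the fibres of $\sigma'$. Let $f^\circ$ be a fixed representative of the coset in $\sigma'$. Since $f_1$ is uniform and independent of $h^{t+1}$, we have $f_1=f^\circ+\xi$, where $\xi$ is conditionally uniform on $W_{h^{t+1}}$. A response in group $(b,s)$ at the point $r_i$ can be written as
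\[
f^\circ(r_i)+(f_s-f_1)(r_i)+\xi(r_i)+\zeta_i,
\]
where the $\zeta_i$ are uniform on $U_{h^t}(r_i)$, independent of each other and of $\xi$. The first two terms are determined by $\sigma'$. By Lemma~\ref{lem:algebra}(c), the $\xi(r_i)$ are independent and uniform on the larger subspaces $U_{h^{t+1}}(r_i)$, so they absorb the $\zeta_i$.

\emph{Given $\sigma'$, when $t=K$.} Condition first on $b$, on all the $g_s$ and on all the differences $f_s-f_1$. Then $f_1$ is uniform on $\cV$, so the responses in half $b$ are independent and uniform on $\F^{16K}$. This law does not depend on the conditioning. The responses in half $1-b$ equal $g_1(r_i)+h'_s(r_i)$. Given $\sigma'$, the key $g_1$ is uniform on its coset of $W_{h'}$. Lemma~\ref{lem:algebra}(c) shows that these responses are also independent and uniform on the fibres of $\sigma'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}

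Use the model of Section~\ref{sec:model}, with $q$ a power of two such that $256n^2\le q<512n^2$. Since $q\le n^{11}$, we have $q^{74kK^2}\le e^D$. The size and separation of the model follow from \eqref{eq:count} and Lemma~\ref{lem:sep}.

For each possible triple $\tau=(\sigma,\sigma',Q)$, set
\[
Y_\tau=\cL(P_{\sigma'},\cS)-\cL(P_\sigma,\cS),\qquad\cS\sim Q^{\otimes n}.
\]
Let $Z$ record the groups and design points of the $n$ observations. Its law is uniform, whatever the triple. The design points are all distinct with probability at least $1-n^2/(2q)\ge1/2$.

Fix a value $z$ of $Z$ with distinct design points. Applying Lemma~\ref{lem:decoy} to each term $\ell_I$ of the criterion gives
\[
\sum_\tau\Prob(\tau)\,\E[Y_\tau\mid Z=z]=0.
\]
Hence $\E[Y_\tau\mid Z=z]\le0$ for some $\tau$. Given $Z=z$, the responses are independent and uniform on affine subspaces, so Lemma~\ref{lem:anti} applies with $\alpha=q^{-16K}$. Therefore
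\[
\sum_\tau\Prob(Y_\tau\le0\mid Z=z)\ge\tfrac12\big(3nq^{16K}\big)^{-k}.
\]
Integrate over $z$ and use \eqref{eq:count}. Since $12n\le q$ and $16K+1\le9K^2$, some fixed triple satisfies
\[
\Prob(Y_\tau\le0)\ge\tfrac14\big(3nq^{16K}\big)^{-k}q^{-65kK^2}\ge q^{-74kK^2}\ge e^{-D}.
\]
This proves (i), with $\theta=P_\sigma$, $\theta'=P_{\sigma'}$ and $P_\star=Q$.

For (ii), let $\Delta$ be the Hamming distance from $\cS$ to the set $\{x\in\cX^n:\cL(\theta',x)\le\cL(\theta,x)\}$. Changing one observation changes $\Delta$ by at most one. By the inequality of \citet{McD}, each of the events $\{\Delta-\E\Delta\ge u\}$ and $\{\Delta-\E\Delta\le-u\}$ has probability at most $e^{-2u^2/n}$ for $u\ge0$. Since $\Prob(\Delta=0)\ge e^{-D}$, the lower tail gives $\E\Delta\le\sqrt{nD/2}$. The upper tail then gives $\Prob(\Delta>\sqrt{2nD})\le e^{-D}$. \qed

\subsection{Proof of Theorem~\ref{thm:additive}}

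Use the model of Section~\ref{sec:model} with $k=1$ and $q=256$. The size bounds follow from \eqref{eq:count} and $|\cX|=2Kq^{16K+1}$. For a single observation, the distinctness condition in Lemma~\ref{lem:decoy} is empty. Averaging over the group and the design point shows that $(P_\sigma,P_{\sigma'},Q)$ is a decoy of order one.

For any loss, some realization $(\theta,\theta',Q)$ therefore satisfies $\E_Q[\ell(\theta',\cdot)-\ell(\theta,\cdot)]\le0$. Lemma~\ref{lem:feige} gives \eqref{eq:fail} under $P_\star=(1-\frac1n)Q+\frac1n\delta_{x_0}$, which is a $(\frac1{2K}+\frac1n)$-contamination of $P_\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:histogram}}

To keep the model small, we must concentrate all the mass while remembering only three locations at a time. This has to be completed within a deterministic number of steps. We achieve it by moving the three weights tangentially to the level sets of their entropy, as in the curvature game of \citet{KS}.

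Set $T=\lceil K(2+\log K)\rceil$. Let $\Omega=\{0,\dots,16^T-1\}$, with its elements written as $T$ digits in base $16$, and let $F_0$ be the uniform distribution on $\Omega$.

\begin{lem}\label{lem:martingale}
There is a martingale $F_0,\dots,F_T$ of distributions on $\Omega$ such that:
\begin{enumerate}
\item[\emph{(a)}] Each $F_t$ has the form $(1-u_1-u_2-u_3)F_0+\sum_{j=1}^3u_j\delta_{z_j}$, and the vector $u$ takes at most $2^T$ values at time $t$.
\item[\emph{(b)}] In every realization, $\cH^2(F_t,F_{t+1})\le1/K$.
\item[\emph{(c)}] At time $T$ we have $u_1+u_2+u_3=1$, and $z_1,z_2,z_3$ are i.i.d.\ uniform and independent of $u$.
\end{enumerate}
\end{lem}

\begin{proof}
Start from $u=0$ and independent uniform $z_j$. Once $\sum_ju_j=1$, keep the process constant. Until then, make one of two moves at each step.

\emph{Insertion.} If some $u_j$ vanishes, take the first such $j$. Draw a fresh uniform $z_j$ and set $u_j=1/K$. This is a martingale step, and its size in total variation is at most $1/K$.

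\emph{Exchange.} If all $u_j$ are positive, choose a nonzero $v\in\mathbb R^3$, as a fixed function of $u$, such that $\sum_jv_j=0$ and $\sum_jv_j\log u_j=0$. Put
\[
\kappa(y)=\sum_{j=1}^3(u_j+yv_j)\log\frac{u_j+yv_j}{u_j}.
\]
This is the Kullback--Leibler divergence between the new and old mixing weights. It is nonnegative, continuous and convex, with $\kappa(0)=0$. The vector $v$ has entries of both signs, so
\[
\{y:\ u+yv\ge0,\ \kappa(y)\le1/K\}
\]
is a compact interval with $0$ in its interior. Move to one of its endpoints, with probabilities that make $\E y=0$. This is a martingale step. By data processing, it changes $F_t$ by at most $1/K$ in Kullback--Leibler divergence.

Both total variation and Kullback--Leibler divergence dominate $\cH^2$, which gives (b). The vector $u$ has at most two successors at each step, which gives (a). Its evolution does not involve the $z_j$, which gives the independence in (c).

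It remains to count the steps. Let $\mathrm{Ent}(u)=-\sum_ju_j\log u_j\ge0$. An insertion increases this quantity by $(\log K)/K$, and there are at most $K$ insertions. By the choice of $v$, an exchange satisfies
\[
\mathrm{Ent}(u)-\mathrm{Ent}(u+yv)=\kappa(y)\ge0.
\]
At an endpoint, either $\kappa(y)=1/K$ or some weight vanishes. The first case occurs at most $K\log K$ times. The second is followed at once by an insertion, so it occurs at most $K$ times. All $K$ insertions are therefore completed within $K(2+\log K)\le T$ steps.
\end{proof}

\paragraph{The reverse martingale.}
Let $(\tilde u,\tilde z)$ be a copy of the final weights and locations, independent of $(F_t)$. Let $B_{j,t}$ be the interval of the $16^t$ integers that share their first $T-t$ digits with $\tilde z_j$. Define
\[
G_t=\sum_{j=1}^3\tilde u_j\,\mathrm{Unif}(B_{j,t}),\qquad 0\le t\le T.
\]
Then $G_0$ has the law of $F_T$, and $G_T=F_0$. The digits are independent, uniform and independent of $\tilde u$, so $\E[G_t\mid G_{t+1}]=G_{t+1}$.

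Each $B_{j,t}$ has mass at most $1/16$ under $G_{t+1}$. The support of $G_t$ thus has mass at most $3/16$ under $G_{t+1}$. By the Cauchy--Schwarz inequality,
\[
\cH^2(G_t,G_{t+1})\ge1-\sqrt{3/16}\ge\tfrac12 .
\]

\paragraph{The decoy.}
Let $\cX$ consist of two consecutive copies of $\Omega$, indexed by $b\in\{0,1\}$. Write $[G,F]_b$ for the distribution equal to $G/2$ on copy $b$ and to $F/2$ on the other copy. Let $\Theta$ be the set of possible values of $[G_t,F_t]_b$ for $0\le t\le T$. Each element is a mixture of at most seven uniform distributions on intervals. Since $6\le T\le5K\log K$,
\[
|\Theta|\le2(T+1)\big(2^T16^{3T}\big)^2\le2^{27T}\le e^{100K\log K}.
\]

Draw $(b,t)$ uniformly from $\{0,1\}\times\{0,\dots,T-1\}$, independently of both processes, and set
\[
P_\theta=[G_t,F_t]_b,\qquad Q=[G_t,F_{t+1}]_b,\qquad P_{\theta'}=[G_{t+1},F_{t+1}]_b.
\]
The two martingale properties and the independence of the processes give \eqref{eq:twosided}. The distributions $[G_T,F_T]_b$ and $[G_0,F_0]_{1-b}$ have the same law, and hence so do $\theta$ and $\theta'$. The triple is therefore a decoy of order one. In every realization,
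\[
\cH^2(Q,P_\theta)\le\frac1{2K},\qquad\cH^2(P_\theta,P_{\theta'})\ge\frac14.
\]

For any loss, some realization satisfies $\E_Q[\ell(\theta',\cdot)-\ell(\theta,\cdot)]\le0$. Lemma~\ref{lem:feige} gives \eqref{eq:fail} under $P_\star=(1-\frac1n)Q+\frac1n\delta_{x_0}$. By convexity of $\cH^2$, we have $\cH^2(P_\star,P_\theta)\le\frac1{2K}+\frac1n$. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}

Let $\theta_0$ attain the minimum in \eqref{eq:oracle}, and fix $\theta\in\Theta$. Write $\cH_\theta=\cH(P_\star,P_\theta)$, and consider the following vectors in Euclidean space $\mathbb R^\cX$:
\[
a=\sqrt{p_\star},\qquad s_0=\sqrt{p_{\theta_0}+\nu/n},\qquad s=\sqrt{p_\theta+\nu/n}.
\]
Put $v=s/s_0-1$, with $v=0$ where $\nu=0$, and $w=\min(v,\Lambda)$. We have $\Lambda\ge1$ and $(1+v)^2\le e^\Lambda$. By concavity of $y\mapsto y^{1/\Lambda}$,
\[
e^{\ell(\theta_0,\cdot)-\ell(\theta,\cdot)}=(1+v)^{1/\Lambda}\le\min\Big(1+\frac v\Lambda,\ \sqrt e\Big)\le1+\frac w\Lambda .
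\]

Since $\|s\|=\|s_0\|$, we have $\sum_x s_0^2v=-\frac12\|s-s_0\|^2$. Also $|s_0w|\le|s-s_0|$. Expanding $a^2=s_0^2+2s_0(a-s_0)+(a-s_0)^2$ gives
\begin{align*}
\E_{P_\star}w&\le-\tfrac12\|s-s_0\|^2+2\|a-s_0\|\,\|s-s_0\|+\Lambda\|a-s_0\|^2\\
&\le-\tfrac14\|s-s_0\|^2+(4+\Lambda)\|a-s_0\|^2.
\end{align*}
Smoothing moves a root density by at most $n^{-1/2}$ in norm. Hence
\[
\|a-s_0\|^2\le4\cH_{\theta_0}^2+\frac2n,\qquad
2\cH_\theta^2\le3\Big(\|a-s_0\|^2+\|s-s_0\|^2+\frac1n\Big).
\]
Combining these bounds yields
\[
\E_{P_\star}\,e^{\ell(\theta_0,X)-\ell(\theta,X)}\le\exp\Big(-\frac{\cH_\theta^2}{6\Lambda}+21\cH_{\theta_0}^2+\frac{11}n\Big).
\]

The Gibbs posterior satisfies $\hat\rho(\theta)\le\frac{\pi(\theta)}{\pi(\theta_0)}\prod_ie^{\ell(\theta_0,X_i)-\ell(\theta,X_i)}$. By independence,
\[
\E_\cS\sum_\theta\hat\rho(\theta)\,e^{n\cH_\theta^2/(6\Lambda)}\le\frac{e^{21n\cH_{\theta_0}^2+11}}{\pi(\theta_0)}.
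\]
The inequalities of Markov and Jensen show that, with probability at least $1-\delta$,
\[
\E_{\theta\sim\hat\rho}[\cH_\theta^2]\le6\Lambda\Big(21\cH_{\theta_0}^2+\frac{11+\log(1/\pi(\theta_0))+\log(1/\delta)}n\Big).
\]
Since $11\le21\log2$, this implies \eqref{eq:oracle} with $A=126\Lambda$. \qed

\end{document}
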